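# Cuts Determine the Worst-Case Speed of Asynchronous Nonconvex Block Optimization up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $N$ agents minimize a smooth nonconvex function block by block, delays limit their stepsizes. Existing rules charge either for the longest delay in the network or for every coupled pair of agents separately. We show that, up to logarithmic factors, the limit is set by cuts. The *load* of two groups of agents is their round-trip time multiplied by the stepsize-weighted Lipschitz constant that couples them. We consider any network that can relay messages and has known, possibly asymmetric, bounds on communication and computation times. We construct a reading schedule, independent of the objective, under which projected block coordinate descent has mean squared stationarity residual $O(1/T)$ whenever all loads are below an inverse polylogarithm of $N$ and the largest delay. Conversely, no algorithm, even a randomized one, improves this rate by more than a polylogarithmic factor. The lower bound is a worst case over objectives of arbitrary block dimension whose largest load and couplings between disjoint groups are at most those of the given objective. We also prove geometric convergence under an error bound with separated stationary points. On an explicit family, our stepsizes exceed those of the existing local rule by a factor of $\sqrt N$, up to logarithms.

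## I. Introduction

In many large problems in learning and control, each agent in a network updates one block of a shared decision variable. Agents compute at different speeds and their messages arrive late, so each update uses old information. If delays are at most $B$, classical partially asynchronous methods compensate with stepsizes of order at most $1/B$ [2]–[4]. A single straggler then slows every agent.

Ubl and Hale [1] showed that this penalty can be localized. Let $L_{ij}$ be the Lipschitz constant of block $i$ of the gradient with respect to block $j$, and let $D_{ij}$ bound the delay from $j$ to $i$. They proved that agent $i$ may use any stepsize

$$\gamma_i<\frac{2}{\sum_j L_{ij}(1+D_{ij}+D_{ji})}.\tag{1}$$

This leaves open how much of the remaining slowdown is forced by the network, and how much is due to the rule or the algorithm.

In this paper, we answer that question up to logarithmic factors, for networks with known delay bounds and message relaying. Suppose that two groups of agents are coupled with Lipschitz constant $L$ and need time $d$ for a round trip. One expects this pair alone to limit the stepsize per unit time to about $1/(Ld)$. We prove that these two-group obstructions are real and are essentially the only ones.

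- If every pair of groups respects its limit with a polylogarithmic margin, then block coordinate descent approaches stationarity at the usual rate (Theorem 1). The algorithm needs one change: agents deliberately read older data than they could, so that the errors of nearby agents are consistent.
- For every objective and network, the worst pair of groups gives a matching lower bound for all randomized algorithms (Theorem 3). It holds over high-dimensional objectives with no stronger couplings between disjoint groups and no larger maximum load.

We also prove geometric convergence under the error bound assumptions of [1], and give stepsize rules that agents can apply individually. The reading schedule itself is computed once from all the delay bounds.

Stepsizes based on local constants also appear in [5], [6], and [7] adapts stepsizes to observed delays. These works give sufficient conditions for particular methods. Optimal time complexities are known when agents hold summands or stochastic gradients of the objective [8], [9]. For partitioned variables, [10] and [11] give matching bounds for convex-concave problems with two agents or disjoint coupled pairs. We know of no earlier characterization for nonconvex block problems with general couplings and delays.

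Our schedule combines region growing [12], the use of inward and outward balls in directed decompositions [13], and the assignment of each point to one of a few trees [14]. Controlling a linear operator through its blocks between distant sets is familiar from the study of quasi-locality [15]. The lower bound uses randomly rotated chains [16], causal orderings of oracle calls [17], and the splitting of a chain between distant groups [8]. The chain function is new, and is designed to work with coupling matrices of arbitrary signs.

Section II states the problem and the algorithm. Section III proves the main results and compares them with earlier work. Section IV gives examples, and Section V concludes.

## II. Problem Statement and Preliminaries

We write $[N]=\{1,\dots,N\}$ and call a nonempty subset of $[N]$ a *group*. Block $i$ of a vector $v$ is $v^{[i]}$, and $v^{[S]}$ collects the blocks in $S$. The notation $\nabla^{[S]}f$ is analogous. For $\gamma\in(0,\infty)^N$, let $\|v\|_\gamma^2=\sum_i\gamma_i\|v^{[i]}\|^2$, summed over the blocks of $v$. The norm $\|\cdot\|_{1/\gamma}$ uses the reciprocal weights. Euclidean projection onto $\Omega$ is $\Pi_\Omega$.

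### A. Problem Statement and Assumptions

**Problem 1.** Given $N$ agents and a common initial point $x(0)\in X$, find an approximately stationary point of $f$ over $X$.

**Assumption 1.** $X=X_1\times\dots\times X_N$, where each $X_i\subseteq\mathbb R^{n_i}$ is closed and convex with nonempty interior.

**Assumption 2.** $f(x(0))-\inf_X f\le\Delta<\infty$.

**Assumption 3.** $f$ is differentiable on a neighborhood of $X$, and $\nabla f$ is Lipschitz on $X$.

**Assumption 4.** Only agent $i$ can evaluate $\nabla^{[i]}f$. It makes one evaluation at a time, each taking at most $G_i\ge1$ ticks. A message from $j$ reaches $i$ within $D_{ij}\ge0$ ticks. These bounds are known integers with $D_{ii}=0$ and $D_{ij}\le D_{ik}+D_{kj}$. Other operations take no time, and message sizes are unrestricted.

The triangle inequality expresses that messages can be relayed. Let $\rho_{ij}=D_{ij}+G_i$ be the time agent $i$ needs to react to agent $j$, and let $B=\max_{i,j}\rho_{ij}$. The *round-trip time* of two groups, which may overlap, is

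$$d(S,S')=\min_{i\in S,\,j\in S'}\rho_{ij}+\min_{i\in S,\,j\in S'}\rho_{ji}.$$

Their *coupling* $L_\gamma(S,S')$ is the least constant such that

$$\|\nabla^{[S]}f(x)-\nabla^{[S]}f(y)\|_\gamma\le L_\gamma(S,S')\,\|x-y\|_{1/\gamma}$$

whenever $x,y\in X$ differ only in blocks of $S'$. We omit $\gamma$ when it is the all-ones vector $\mathbf 1$, so $L_{ij}=L(\{i\},\{j\})$. The *cut load* is

$$V(\gamma)=\max_{S,S'}\ d(S,S')\,L_\gamma(S,S').\tag{2}$$

It satisfies $V(c\gamma)=cV(\gamma)$ for $c>0$. We measure stationarity by

$$\mathcal R_\gamma(x)=\min_{v\in\mathcal N_X(x)}\|\nabla f(x)+v\|_\gamma^2,$$

where $\mathcal N_X(x)$ is the normal cone. Without constraints, this is $\|\nabla f(x)\|_\gamma^2$.

Passing to the variables $x^{[i]}/\sqrt{\gamma_i}$ turns these weighted quantities into unweighted ones, and turns stepsizes $\gamma_i$ into unit stepsizes. We refer to this as *rescaling*.

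### B. Algorithm Setup

The following lemma determines which data each agent reads. It involves only the network.

**Lemma 1.** Let Assumption 4 hold. There are numbers

$$h=O(\log 2NB),\qquad m=O(\log 2N),\qquad \alpha=O(\log 2N\cdot\log 2NB)$$

and a family of pairs of groups $e=(S_e,S'_e)$, each with a period $P_e\le 2B$ that is a power of two, such that:

1. For each $i$, the pairs with $i\in S_e$ form an ordered list whose sets $S'_e$ partition $[N]$. All agents in $S_e$ have the same list up to and including $e$.
2. $\rho_{ij}\le P_e\le2\alpha\,d(S_e,S'_e)$ for all $i\in S_e$ and $j\in S'_e$.
3. Each agent belongs to at most $h$ of the sets $S_e$ and at most $mh$ of the sets $S'_e$.

*Proof:* See Appendix I. ∎

Set $\tau_e(t)=\max\{0,(\lfloor t/P_e\rfloor-1)P_e\}$.

**Algorithm 1.** Agent $i$ forms its local copy $x_i(t)$ by setting

$$x_i^{[j]}(t)=x^{[j]}(\tau_e(t)),\quad\text{where $e$ is the pair with } i\in S_e,\ j\in S'_e.$$

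With $g^{[i]}(t)=\nabla^{[i]}f(x_i(t))$, it updates

$$x^{[i]}(t+1)=\Pi_{X_i}\big[x^{[i]}(t)-\gamma_i\,g^{[i]}(t)\big].$$

An agent needs only the blocks on which its gradient depends.

The network can produce $x(t)$ by time $t+B$. To see this, let $P\ge G_i$ be the smallest period in agent $i$'s list. The copy $x_i(t)$ changes only at multiples $t_0$ of $P$, so one evaluation serves $P$ updates. Each block of $x_i(t_0)$ is either initial or has index at most $t_0-D_{ij}-G_i$. By induction, all these blocks have arrived by time $t_0+B-G_i$, and the previous evaluation has ended. The new evaluation therefore ends by time $t_0+B$.

## III. Convergence Results

We first bound the gradient error and deduce convergence. We then show that the resulting rate is nearly optimal. Throughout, $s(t)=x(t+1)-x(t)$, with $s(t)=0$ for $t<0$. Define

$$\beta(\gamma)=2h\sqrt m\,\max_e P_eL_\gamma(S_e,S'_e),$$

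$$\Lambda=16\alpha h\sqrt m=O\big(\log^{3/2}(2N)\log^2(2NB)\big).$$

Lemma 1 gives $\beta(\gamma)\le\Lambda V(\gamma)/4$.

### A. Analysis of Algorithm 1

**Lemma 2.** Let Assumptions 1, 3 and 4 hold. Let $x(t)$ be any sequence in $X$, and form $g(t)$ from it as in Algorithm 1. For every $\gamma$ and $0\le t_0\le t_1$,

$$\sum_{t=t_0}^{t_1}\|g(t)-\nabla f(x(t))\|_\gamma^2\le\beta(\gamma)^2\sum_{t=t_0-4B}^{t_1}\|s(t)\|_{1/\gamma}^2.$$

Moreover, $L_\gamma([N],[N])\le\beta(\gamma)/2$.

*Proof:* Rescale so that $\gamma=\mathbf 1$, and write $L_e=L(S_e,S'_e)$. Transform $x(t)$ into $x_i(t)$ by going through agent $i$'s list and replacing the blocks in each $S'_e$ by their old values. Let $y_e^-$ and $y_e^+$ be the points just before and after step $e$. Both lie in $X$. By property 1, they are the same for all $i\in S_e$. Hence

$$c_e=\nabla^{[S_e]}f(y_e^+)-\nabla^{[S_e]}f(y_e^-)$$

satisfies $\|c_e\|\le L_e\|y_e^+-y_e^-\|$. Agent $i$'s error is the sum of the at most $h$ vectors $c_e^{[i]}$ with $i\in S_e$. Since $t-\tau_e(t)\le2P_e$, the Cauchy–Schwarz inequality gives

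$$\|g(t)-\nabla f(x(t))\|^2\le h\sum_e\|c_e\|^2\le h\sum_e2P_eL_e^2\sum_{k=t-2P_e}^{t-1}\|s^{[S'_e]}(k)\|^2.$$

Sum over $t$. For each $e$, an index $k$ occurs at most $2P_e$ times, and each block belongs to at most $mh$ sets $S'_e$. This proves the first claim.

The same replacement procedure between arbitrary $x,y\in X$ gives $\|\nabla f(x)-\nabla f(y)\|^2\le mh^2\max_eL_e^2\,\|x-y\|^2$, which proves the second. ∎

**Theorem 1.** Let Assumptions 1–4 hold. If $V(\gamma)\le1/\Lambda$, or more generally if $\beta(\gamma)\le1/4$, then Algorithm 1 satisfies

$$\sum_{t=1}^\infty\mathcal R_\gamma(x(t))\le3\Delta.$$

In addition, $s(t)\to0$ and $f(x(t))$ has a finite limit $f_\infty$.

*Proof:* Rescale, and put $\varepsilon(t)=g(t)-\nabla f(x(t))$. By Lemma 2, $\nabla f$ is $\frac18$-Lipschitz. The projection step gives

$$-g(t)-s(t)\in\mathcal N_X(x(t+1)),$$

and hence $\langle g(t),s(t)\rangle\le-\|s(t)\|^2$. It follows that

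$$f(x(t+1))-f(x(t))\le-\tfrac{15}{16}\|s(t)\|^2+\|\varepsilon(t)\|\|s(t)\|,\tag{3}$$

$$\mathcal R(x(t+1))^{1/2}\le\tfrac98\|s(t)\|+\|\varepsilon(t)\|.\tag{4}$$

Summing (3) up to any horizon and applying Lemma 2 yields $\frac{11}{16}\sum_t\|s(t)\|^2\le\Delta$. Then (4) gives

$$\sum_{t\ge1}\mathcal R(x(t))\le\left(\tfrac{11}8\right)^2\sum_t\|s(t)\|^2\le3\Delta.$$

Finally, the increases of $f$ permitted by (3) are summable and $f$ is bounded below, so $f(x(t))$ converges. ∎

### B. Geometric Convergence to a Stationary Point

Let $X^*$ be the set of stationary points. The next assumption consists of the error bound of [18] and the separation condition used in [1].

**Assumption 5.** The set $X^*$ is nonempty, and its distinct points are at least a fixed positive distance apart. For every $\bar f$ there are $\delta,\kappa>0$ such that

$$\operatorname{dist}(x,X^*)\le\kappa\|x-\Pi_X[x-\nabla f(x)]\|$$

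whenever $x\in X$, $f(x)\le\bar f$, and the norm on the right is at most $\delta$.

**Theorem 2.** Let the conditions of Theorem 1 hold. Suppose that, for some $\mu>0$ and all large $t$,

$$\mu\,(f(x(t))-f_\infty)\le\mathcal R_\gamma(x(t)).\tag{5}$$

Then $\|x(t)-x^*\|^2=O\big(2^{-t/(4B+\lceil16/\mu\rceil)}\big)$ for some $x^*\in X^*$. Assumption 5 implies (5) for some $\mu>0$.

*Proof:* Rescale, and let $E(t)=\sum_{k\ge t}\|s(k)\|^2$. From (3), (4) and Lemma 2,

$$\tfrac{15}{16}E(k)\le f(x(k))-f_\infty+\tfrac14E(k-4B),\qquad\sum_{k>t}\mathcal R(x(k))\le2E(t-4B).$$

Let $J=\lceil16/\mu\rceil$ and let $t$ be large. By the second inequality and (5), some $k\in(t,t+J]$ has $f(x(k))-f_\infty\le\frac18E(t-4B)$. The first inequality then gives

$$E(t+J)\le E(k)\le\tfrac25E(t-4B).$$

Thus $x(t)$ converges at the stated rate. Its limit is stationary because $\mathcal R(x(t))\to0$ and the normal cone has a closed graph.

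Now let Assumption 5 hold, and use the original variables. Put $r(x)=\mathcal R_{\mathbf 1}(x)^{1/2}$. Nonexpansiveness of projection gives $\|x-\Pi_X[x-\nabla f(x)]\|\le r(x)$. Thus $\operatorname{dist}(x(t),X^*)\le\kappa r(x(t))$ for large $t$, and this tends to zero. Since $s(t)\to0$, the nearest stationary point is eventually a fixed $x^*$, and $f_\infty=f(x^*)$. With $L=L([N],[N])$ and $x=x(t)$,

$$f(x)-f(x^*)\le\langle\nabla f(x),x-x^*\rangle+\tfrac L2\|x-x^*\|^2\le\big(\kappa+\tfrac L2\kappa^2\big)r(x)^2.$$

Here we used $\langle v,x-x^*\rangle\ge0$ for $v\in\mathcal N_X(x)$. This implies (5). ∎

### C. Optimality of the Cut Condition

Fix $f$, any $\gamma$ with $V(\gamma)>0$, and $\Delta>0$. Let $\mathcal F$ consist of the unconstrained objectives $\tilde f$, with Lipschitz gradient and blocks of any dimensions, such that:

- $\tilde f(0)-\inf\tilde f\le\Delta$;
- the coupling $L_\gamma(S,S')$ of $\tilde f$ is at most that of $f$ for all disjoint groups $S,S'$;
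- the cut load $V(\gamma)$ of $\tilde f$ is at most that of $f$.

In particular, $\tilde f$ couples no agents that $f$ does not couple. Curvature within a single block is restricted only by the last condition.

An *algorithm* is any measurable, possibly randomized, procedure obeying Assumption 4. It may query arbitrary points and send arbitrary messages. Its output at time $T$ may depend on every evaluation completed anywhere in the network by then.

**Theorem 3.** Let Assumptions 1, 3 and 4 hold, with all communication and computation times equal to their bounds. There is an absolute constant $c>0$ with the following property. For every integer $T\ge B$ and every algorithm, there is $\tilde f\in\mathcal F$ for which the output $\hat x$ at time $T$ satisfies

$$\|\nabla\tilde f(\hat x)\|_\gamma^2\ge c\,\frac{V(\gamma)\Delta}{T}$$

with probability at least $1/2$. Here $V(\gamma)$ is the cut load of $f$.

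*Proof:* See Appendix II. ∎

**Corollary 1.** In the setting of Theorem 3, for $T\ge2B$,

$$\frac c2\cdot\frac{V(\gamma)\Delta}{T}\ \le\ \inf_{\text{algorithms}}\ \sup_{\tilde f\in\mathcal F}\ \mathbb E\|\nabla\tilde f(\hat x)\|_\gamma^2\ \le\ 6\Lambda\,\frac{V(\gamma)\Delta}{T}.$$

*Proof:* The lower bound is Theorem 3. For the upper bound, run Algorithm 1 from $0$ with stepsizes $\gamma/(\Lambda V(\gamma))$. Output $x(t)$ for an index $t$ drawn uniformly from $[T-B]$, and apply Theorem 1. ∎

Thus a guarantee $\mathcal R_\gamma=O(\Delta/T)$ on $\mathcal F$ requires $V(\gamma)=O(1)$, whatever algorithm is used. Block coordinate descent provides it once $V(\gamma)\le1/\Lambda$.

### D. Locally Chosen Stepsizes

Agents do not have to evaluate the maximum in (2). Each can use only the polylogarithmically many pairs to which it belongs:

$$\frac1{\gamma_i}=8h\sqrt m\,\max\{P_eL(S_e,S'_e):\ i\in S_e\cup S'_e\}.\tag{6}$$

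If the maximum is zero, its stepsize is unrestricted. We have $L_\gamma(S_e,S'_e)\le L(S_e,S'_e)\max_{i\in S_e\cup S'_e}\gamma_i$, so (6) gives $\beta(\gamma)\le1/4$. It also gives $\gamma_i\ge1/(\Lambda V(\mathbf 1))$. It therefore attains the upper bound of Corollary 1 for the unweighted residual.

Rule (6) still requires constants of groups, which may be large sets. Without constraints, agents can avoid Lipschitz constants altogether by using the AdaGrad-Norm rule [19] on their own blocks. Given Lemma 2, the proof follows the usual analysis of that method (cf. [20]).

**Proposition 1.** Let Assumptions 2–4 hold with no constraints. Fix $\eta,b_0>0$, and run Algorithm 1 with stepsizes $\eta/b_i(t)$, where

$$b_i(t)^2=b_0^2+\sum_{k=0}^t\|g^{[i]}(k)\|^2.$$

Let $\gamma$ be any vector with $V(\gamma)\le1/\Lambda$. Put $\Theta=\sum_i1/\gamma_i$ and $\ell_0=\ln(e+2\eta\Theta/b_0)$. Then, for an absolute constant $C$,

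$$\frac1T\sum_{t=0}^{T-1}\sum_i\|\nabla^{[i]}f(x(t))\|\le\frac{Nb_0+C(\Delta/\eta+\eta\Theta\ell_0)}{\sqrt T}.$$

*Proof:* Write $b_i=b_i(T-1)$, $Y=\eta\sum_i(b_i-b_0)$, and $E=\sum_{t<T}\|s(t)\|_{1/\gamma}^2$. We have $-\sum_{t<T}\langle g(t),s(t)\rangle\ge Y$. Smoothness and Lemma 2 therefore give $Y\le\Delta+\frac5{16}E$.

Also, $\sum_{t<T}\|s^{[i]}(t)\|^2\le2\eta^2\ln(b_i/b_0)$. Apply the inequality

$$a\ln(b_i/b_0)\le b_i-b_0+a\ln(1+a/b_0)$$

with $a=2\eta/\gamma_i$ to obtain $E\le Y+2\eta^2\Theta\ell_0$. Hence both $Y$ and $E$ are $O(\Delta+\eta^2\Theta\ell_0)$. By Lemma 2 and Cauchy–Schwarz,

$$\sum_i\Big(\sum_{t<T}\|\nabla^{[i]}f(x(t))\|^2\Big)^{1/2}\le\sum_ib_i+\tfrac14\sqrt{\Theta E}\le Nb_0+\frac{Y+E}\eta+\eta\Theta.$$

Applying Cauchy–Schwarz over $t$ finishes the proof. ∎

For the fixed stepsizes $\gamma$, Theorem 1 bounds the corresponding average by $\sqrt{3\Theta\Delta/T}$. Proposition 1 matches this up to a logarithm when $\eta\approx\sqrt{\Delta/\Theta}$ and $Nb_0\approx\sqrt{\Theta\Delta}$. Any other choice of these parameters is still safe.

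### E. Comparison to Existing Works

**Remark 1.** Suppose $G_i=1$ for all $i$ and $\gamma$ obeys (1). For $i\in S$ and $j\in S'$, we have $d(S,S')\le2(1+D_{ij}+D_{ji})$. Hence $V(\gamma)$ is at most the norm of the symmetric matrix with entries

$$2\sqrt{\gamma_i\gamma_j}\,L_{ij}(1+D_{ij}+D_{ji}).$$

This matrix is similar to a nonnegative one with row sums below $4$, so $V(\gamma)\le4$. Theorem 1 therefore admits the stepsizes of [1] divided by $4\Lambda$.

Similarly, $V(\mathbf 1)\le2BL$, where $L=L([N],[N])$. Theorem 1 thus admits the common stepsize $1/(2\Lambda BL)$, compared with $2/(L(1+2\sqrt NB))$ in [4]. Example 1 shows that the cut condition can be polynomially better than both rules at once.

**Remark 2.** Unlike the method of [1], Algorithm 1 requires indexed iterates and a schedule computed from the whole delay matrix. The schedule can be reused for every objective. The absolute constant in $\Lambda$ is large, and the improvements claimed here are asymptotic.

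## IV. Examples

In these examples, $f$ has scalar blocks and $G_i=1$ for all $i$.

**Example 1 (pairwise constants lose a factor of $\sqrt N$).** Let $N=2^k\ge4$ and $D_{ij}=|i-j|$. Let $W_l$ be block diagonal, with symmetric orthogonal Hadamard blocks of order $2^l$. Take $f(x)=\frac12x^\top Hx$, where

$$H=2I+\sum_{l=1}^k2^{-l}W_l.$$

Then $I\preceq H\preceq3I$. Two groups at distance $r\ge1$ have $d=2(r+1)$. Only the terms with $2^l\ge r+1$ couple them, so their coupling is at most $2/(r+1)$. Overlapping groups have $d=2$. Thus $V(\mathbf 1)\le6$, and every agent may use the stepsize $1/(6\Lambda)$.

Agents in opposite halves have $L_{ij}=N^{-3/2}$, so (1) forces $\gamma_i<8/\sqrt N$ for every $i$. The rule of [4] gives $O(N^{-3/2})$. Synchronizing the network permits one step of size $O(1)$ every $N$ ticks.

No better use of the constants $L_{ij}$ and $L$ can remove this loss. The entrywise absolute value of $H$ has norm below $5$, and its first and last quarters give it cut load at least $\sqrt N/4$. The function built from it in Appendix II has a $1$-Lipschitz gradient, so none of its constants $L_{ij}$ or $L$ exceeds that of $f$. Yet it forces a residual of $\Omega(\sqrt N\Delta/T)$.

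**Example 2 (the freshest data can be unsafe).** Let $N=16^k$ with $k\ge3$, and let $W=(\frac12\mathbf 1\mathbf 1^\top-I_4)^{\otimes2k}$. This matrix is symmetric and orthogonal, has entries $\pm N^{-1/2}$, and satisfies $W\mathbf 1=\mathbf 1$. Take $f(x)=\frac12x^\top(2I+W)x$. For $i\ne j$, set $D_{ij}=1$ if $W_{ij}<0$ and $D_{ij}=2$ otherwise. Then $V(\mathbf 1)\le18$, so Algorithm 1 may use the stepsize $1/(18\Lambda)$.

Suppose instead that agent $i$ reads $x^{[j]}(t-\rho_{ij})$ and all agents use the stepsize $\gamma$. Trajectories $x(t)=y(t)\mathbf 1$ obey

$$y(t+1)=y(t)-\gamma\big[(2+N^{-1/2})y(t-1)-n_-y(t-2)+n_+y(t-3)\big],$$

where $n_-=(\sqrt N-1)/2$ and $n_+=(\sqrt N+1)/2-N^{-1/2}$. If $\gamma>32/\sqrt N$, the monic characteristic polynomial is negative at $2$. It then has a root above $2$, and the recursion is unstable.

**Example 3 (a logarithmic gap is necessary for block descent).** Take an $18$-regular graph whose normalized nontrivial eigenvalues have modulus at most $1/2$ [21]. Let $D$ be its graph distance, and let $f(x)=(\sum_ix^{[i]})^2/(2N)$. Then $L(S,S')=\sqrt{|S||S'|}/N$. Groups at distance $r\ge1$ are joined by no walk of length $r-1$, so the eigenvalue bound gives $L(S,S')\le2^{1-r}$. Hence $2\le V(\mathbf 1)\le4$.

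Let $r=\lfloor\log_{18}(N/2)\rfloor\ge1$. Set $M^0_{ij}=1/N$ when $D_{ij}\ge r$, and $M^0_{ij}=0$ otherwise. Every row sum is at least $1/2$, so $\|M^0\|\ge1/2$. Let $\phi$ be the function of Lemma 3 in Appendix II, for $M=M^0/\|M^0\|$ and $n=\lceil T/r\rceil+1$. With $\lambda=1/202$ and $9n\lambda\sigma^2=\Delta$, the function $\lambda\sigma^2\phi(\cdot/\sigma)$ belongs to $\mathcal F$.

Consider a *zero-respecting* algorithm: a coordinate may be nonzero in a query or output only if it was nonzero in an available gradient. Block descent started at $0$ has this property under every reading schedule. Each layer of $\phi$ can first appear only $r$ or more ticks after the preceding one, so $u^n=0$ at time $T$. For $T\ge r$, Lemma 3 then gives a residual of $\Omega(V(\mathbf 1)\Delta\log N/T)$. Thus no reading schedule permits $\Lambda=o(\log N)$ in Theorem 1.

## V. Conclusions

On networks with known delay bounds and relaying, the most heavily loaded pair of groups determines the worst-case speed of smooth nonconvex block optimization up to logarithmic factors. Block coordinate descent attains this speed once its reads are made consistent. Two questions remain open: the exact size of the logarithmic gap, and whether a comparable schedule can be built from local delay information alone.

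## Appendix I: Proof of Lemma 1

Let $\varrho(j,i)=\rho_{ij}$ for $i\ne j$, and let $\varrho(i,i)=0$. This directed distance satisfies the triangle inequality. Write $\operatorname{diam}C=\max_{i,j\in C}\rho_{ij}$. When $|C|\ge2$, the maximum is attained with $i\neq j$. Set

$$r=\lceil8\ln(2NB)\rceil,\qquad\epsilon=\frac1{8r},\qquad K=\Big\lceil\frac{2\ln(2N)}\epsilon\Big\rceil,\qquad\alpha=16K.$$

**Claim.** For every group $U$, there are a subset $U'\subseteq U$ with $|U'|\ge|U|/2$ and a binary partition tree of $[N]$ with the following properties. Its depth is at most $2r$. Each leaf is a singleton or is disjoint from $U$. If a node $C$ has children $C_1,C_2$, in either order, and $C_1$ meets $U'$, then

$$d(C_1\cap U',C_2)\ge\operatorname{diam}C/\alpha.\tag{7}$$

We build the tree in rounds, discarding some agents from $U$ along the way. The set $U$ stays fixed in the definitions below, and $U'$ consists of its members that are never discarded. A round processes every current piece $C$ that meets $U$ and has at least two elements. For such a piece, define

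$$\nu(A)=\frac12\Big(\frac{|A|}{|C|}+\frac{|A\cap U|}{|C\cap U|}\Big)\quad(A\subseteq C),\qquad w=\frac{\operatorname{diam}C}{8K}.$$

Let $A^+=\{i\in C:\varrho(A,i)\le w\}$, and call $A$ *thin* if $\nu(A^+)\le(1+\epsilon)\nu(A)$.

To *split along* $A$, put $C_1=\{i\in C:\varrho(A,i)\le w/2\}$ and $C_2=C\setminus C_1$, and discard $A^+\setminus A$. The undiscarded members of $C_1$ lie in $A$, so their distance to $C_2$ exceeds $w/2$. By the triangle inequality, the distance from $C_1$ to the undiscarded members of $C_2$ also exceeds $w/2$. Thus (7) holds in both orders, and it remains true if the split is restricted to a subset of $C$. The same construction applies with the direction of $\varrho$ reversed.

*Case 1: in one of the two directions, some thin set $A$ has $1/8\le\nu(A)\le3/4$.* Split along $A$. Both pieces have measure at most $7/8$, and the discarded set has measure at most $\epsilon$.

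*Case 2: no such set exists.* Fix a direction. Choose an inclusion-maximal thin set $A$ with $\nu(A)<1/8$, possibly empty. For $c\in C\setminus A^+$, let $O_k=\{i\in C:\varrho(c,i)\le kw\}$.

If $\nu(O_k)\le5/8$, then $A\cup O_k$ has measure at most $3/4$ and strictly contains $A$. It is therefore not thin. Since $(A\cup O_k)^+\subseteq A^+\cup O_{k+1}$ and $A$ is thin, we obtain

$$\nu(O_{k+1}\setminus A^+)>(1+\epsilon)\,\nu(O_k\setminus A^+).$$

We have $\nu(O_0\setminus A^+)\ge1/(2N)$ and $(1+\epsilon)^K\ge2N$. Consequently, $\nu(O_K)>5/8$.

The exceptional set $A^+$ has measure below $1/4$ in each direction, so one center $c$ works for both. In each direction, choose $k\in[K,2K)$ with $\nu(O_{k+1}\setminus O_k)\le1/K\le\epsilon$. Split $C$ along the first ball. Then restrict the split along the second ball to the piece containing $c$. Omit any split that has an empty side.

The final piece containing $c$ is a singleton or has diameter at most $4Kw=\operatorname{diam}C/2$. The other pieces have measure below $3/8$. The discarded set has measure at most $2\epsilon$.

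*Counting rounds.* If $\nu(C')\le7/8$, the arithmetic-geometric mean inequality gives

$$|C'|\,|C'\cap U|\le\tfrac{49}{64}\,|C|\,|C\cap U|.$$

Thus $|C|\,|C\cap U|\operatorname{diam}C$ is multiplied by at most $49/64$ in passing to any piece that needs another round. This quantity starts at no more than $N^2B$ and is at least $1$ on such pieces. There are therefore at most $r$ rounds. Each adds at most two levels and discards at most $4\epsilon|U|$ members of $U$. This proves the claim.

*The schedule.* Apply the claim to $U=[N]$, then to $U\setminus U'$, and so on. This gives at most $m=\lfloor\log_2N\rfloor+1$ trees, whose sets $U'$ partition $[N]$.

In each tree, consider every non-root node $C_1$ that meets its $U'$, with parent $C$ and sibling $C_2$. Include the pair $(C_1\cap U',C_2)$, with period the least power of two that is at least $\operatorname{diam}C$. For each $i$, also include $(\{i\},\{i\})$, with period the least power of two that is at least $G_i$.

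Agent $i$'s list follows the path from the root to $\{i\}$ in the tree with $i\in U'$, and ends with $(\{i\},\{i\})$. This gives property 1. Property 2 follows from (7) and $d(\{i\},\{i\})=2G_i$. Property 3 holds with $h=2r+1$. ∎

## Appendix II: Proof of Theorem 3

We first construct a chain function from an arbitrary coupling matrix. Let $M$ be a square matrix indexed by a set of agents, with $\|M\|=1$. Suppose that $Mb=a$ and $M^\top a=b$ for nonnegative unit vectors $a,b$. The entries of $M$ may have any signs.

For $n\ge2$, let $y=(u^1,v^1,\dots,u^n,v^n)$. We call these $2n$ vectors *layers*, numbered in that order. Agent $i$ owns entry $i$ of each layer. With $v^0=b$, define

$$Q(y)=\sum_{k=1}^n\langle u^k,M(v^{k-1}+v^k)\rangle=Q_0(y)+\langle a,u^1\rangle.$$

The quadratic form $Q_0$ satisfies $|Q_0(y)|\le\|y\|^2$ and $\|\nabla^2Q_0\|\le2$. With inequalities taken entrywise, let

$$\mathcal K=\{y:\ a\ge u^1\ge\dots\ge u^n\ge0,\ \ b\ge v^1\ge\dots\ge v^n\ge0\}.$$

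This is a product of convex sets $\mathcal K_i$, one for each agent. It has the following *tail property*. If agent $i$'s entries are nonpositive in all layers after the $l$th, then their projection onto $\mathcal K_i$ vanishes in those layers. Indeed, setting that tail to zero preserves feasibility and does not increase the distance.

**Lemma 3.** Let $\kappa=200$ and $\phi(y)=\frac\kappa2\operatorname{dist}(y,\mathcal K)^2-Q(y)$. Then $\phi(0)=0$ and $\inf\phi\ge-9n$. Whenever $u^n=0$, we have $\|\nabla\phi(y)\|>1/5$.

*Proof:* Let $p=\Pi_{\mathcal K}[y]$. Then $\|p\|^2\le2n$, and

$$Q(y)\le2\|y\|^2+1\le8n+4\|y-p\|^2+1.$$

This proves the lower bound on $\phi$.

Suppose that $u^n=0$ and $\|\nabla\phi(y)\|\le1/5$. Consider the shift

$$\Sigma y=(a,b,u^1,v^1,\dots,u^{n-1},v^{n-1}),$$

with linear part $\Sigma_0$, and put $\xi=\Sigma y-y$. The map $\Sigma$ is nonexpansive and maps $\mathcal K$ into itself, so it does not increase the distance to $\mathcal K$. Since $u^n=0$, we also have $Q(\Sigma y)=Q(y)+2$. Convexity of the squared distance and the exact expansion of $Q$ give

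$$\langle\nabla\phi(y),\xi\rangle\le-2+Q_0(\xi).\tag{8}$$

Write $\xi=\pi+\omega$, where $\pi=\Sigma p-p$ and $\omega=(\Sigma_0-I)(y-p)$. Subscripts $u$ and $v$ will select the odd and even layers. The entries of $\pi$ are nonnegative. Those of agent $i$ sum to at most $a_i$ in $\pi_u$ and at most $b_i$ in $\pi_v$. Hence $\|\pi_u\|\le1$ and $\|\pi_v\|\le1$.

With $\pi_v^0=0$, the numbers $\pi_{v,i}^{k-1}+\pi_{v,i}^k$ lie in $[0,b_i]$ and sum over $k$ to at most $2b_i$. Their squares therefore sum over $i$ and $k$ to at most $2$. By Cauchy–Schwarz,

$$Q_0(\xi)\le(1+\|\omega\|)(\sqrt2+2\|\omega\|).\tag{9}$$

It remains to bound $\omega$. With $u^{n+1}=0$,

$$\nabla_{u^k}Q=M(v^{k-1}+v^k),\qquad\nabla_{v^k}Q=M^\top(u^k+u^{k+1}).$$

Subtracting consecutive terms and using $u^n=0$ gives

$$(\Sigma_0-I)\nabla Q(y)=\nabla Q_0(\xi)+(-2a,\ M^\top\xi_u^1-2b,\ 0,\dots,0).$$

The norm of this vector is at most $3\|\xi\|+2\sqrt2$. Apply $\Sigma_0-I$ to the identity $\kappa(y-p)=\nabla\phi(y)+\nabla Q(y)$. We obtain

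$$200\|\omega\|\le\tfrac25+3(\sqrt2+\|\omega\|)+2\sqrt2,$$

so $\|\omega\|<1/25$ and $\|\xi\|<3/2$. Now (8) and (9) give $\langle\nabla\phi(y),\xi\rangle<-2/5$. This contradicts $\|\nabla\phi(y)\|\,\|\xi\|<3/10$. ∎

*Proof of Theorem 3.* Rescale so that $\gamma=\mathbf 1$, and write $V=V(\mathbf 1)$.

**Step 1: extracting a matrix from $f$.** By Rademacher's theorem, $f$ has a symmetric Hessian almost everywhere in the interior of $X$. The coupling $L(I,I')$ is the essential supremum of the norm of its $(I,I')$ block. In particular, $L(I,I')=L(I',I)$.

Choose $S,S'$ attaining (2), and fix $d=d(S,S')$ and $L=L(S,S')$. Let $I=\{i:G_i\ge4d\}$. If $I$ is nonempty, then $d(I,[N])\ge4d$, so $L(I,[N])\le L/4$. Deleting $I$ from both groups leaves a coupling of at least $L/2$ and does not decrease their round-trip time. Denote the remaining groups again by $S,S'$, and put $A=S\cup S'$. Every $i\in A$ has $G_i<4d$.

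Choose a Hessian $H$ with $L_0:=\|H_{S,S'}\|\in[L/3,L]$. Write the blocks of its leading left and right unit singular vectors on $(S,S')$ as $a_i\hat a_i$ and $b_j\hat b_j$. Here $a_i,b_j\ge0$, and $\hat a_i,\hat b_j$ are unit vectors. Define a matrix indexed by $A$ by

$$M_{ij}=\langle\hat a_i,H_{ij}\hat b_j\rangle/L_0\quad(i\in S,\ j\in S'),$$

with all other entries zero, and extend $a,b$ by zeros. Then $\|M\|=1$, $Mb=a$ and $M^\top a=b$. For all groups $I,I'\subseteq A$,

$$L_0\|M_{I,I'}\|\le L(I,I').\tag{10}$$

Take $n=\lceil T/d\rceil+1$. Since $d\le2B\le2T$, we have $n\le5T/d$.

**Step 2: padding the chain.** Replace each scalar variable of $\phi$ by a vector $z_{i,l}\in\mathbb R^q$, for $i\in A$ and $l\in[2n]$. Let $z_i$ collect agent $i$'s vectors. Let $z^{(k)}$ collect the $k$th coordinates of all the vectors, and put $y=z^{(1)}$. Agents outside $A$ receive a variable on which nothing depends.

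Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $\delta,R>0$, define

$$\psi_i(y_i)=\max_{p\in\mathcal K_i}\big\{\langle p,y_i-\delta\mathbf 1\rangle-\tfrac12\|p\|^2\big\},$$

$$\Phi(z)=\frac\kappa2\|z\|^2-\sum_{k=1}^qQ_0(z^{(k)})-\langle a,u^1\rangle-\kappa\sum_{i\in A}\chi(\|z_i\|/R)\,\psi_i(y_i),$$

where $u^1$ is the first layer of $y$. With $q=1$, $\delta=0$ and no cutoff, this is $\phi$. Since $\psi_i$ is nonnegative and nonincreasing in $\delta$, we have $\Phi(z)\ge\phi(y)\ge-9n$. Also, $\Phi(0)=0$.

The gradient $\nabla\psi_i=\Pi_{\mathcal K_i}[y_i-\delta\mathbf 1]$ is $1$-Lipschitz and bounded by $\sqrt{2n}$, and $\psi_i(0)=0$. Hence $\nabla(\chi\psi_i)$ is bounded by $O(\sqrt n)$ and has Lipschitz constant $1+O(\sqrt n/R)$. We can choose $R$ large and $\delta$ small, depending only on $n$ and $N$, so that:

(a) Each function $\frac\kappa2\|z_i\|^2-\kappa\chi\psi_i$ has a $3\kappa$-Lipschitz gradient.

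(b) $\|\nabla\Phi(z)\|\ge1/6$ if $\|z\|>R$, and also if all entries of $y$ in layer $2n-1$ have modulus at most $\delta$.

For (b), the quadratic terms contribute a gradient of norm at least $(\kappa-2)\|z\|$, which dominates the bounded remainder when $\|z\|>R$. When $\|z\|\le R$, the $y$-part of $\nabla\Phi$ is within $O(\delta\sqrt{nN})$ of $\nabla\phi$ at a point with $u^n=0$, and Lemma 3 applies.

Let $U$ be block diagonal, with one orthogonal $q\times q$ block $U_{i,l}$ for each $(i,l)$. Set

$$\tilde f(x)=\lambda\sigma^2\,\Phi(U^\top x/\sigma),\qquad\lambda=\frac{L_0}{5000},\qquad9n\lambda\sigma^2=\Delta.$$

By (10), the terms $Q_0$ contribute at most $L(I,I')/2500$ to the coupling of any two groups $I,I'$. By (a), the other terms contribute at most $600\lambda$, and only if the groups share an agent $i\in A$. In that case $d(I,I')\le2G_i<8d$. The cut load of $\tilde f$ is therefore at most $V/2500+4800\lambda d\le V$. Hence $\tilde f\in\mathcal F$ for every $U$.

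**Step 3: ordering the evaluations.** Strengthen the algorithm by letting each agent start an evaluation at every tick. Call these *calls* $(i,t)$, and consider the at most $NT$ of them that finish by time $T$. Write

$$(j,t')\prec(i,t)\quad\text{if}\quad t'+G_j+D_{ij}\le t.$$

This relation is transitive. Once the algorithm's random bits are fixed, each query is a function of the answers to preceding calls.

Put $S_l=S$ for odd $l$ and $S_l=S'$ for even $l$. Define the *level* $\ell(c)$ of a call recursively. Let $\ell^-(c)$ be the largest level of a preceding call, or $0$ if there is none. Set $\ell(c)=\ell^-(c)+1$ if the calling agent belongs to $S_{\ell^-(c)+1}$, and $\ell(c)=\ell^-(c)$ otherwise.

A call of level $l$ ends or follows a chain $c_1\prec\dots\prec c_l$ made by agents in $S_1,\dots,S_l$. Every two steps of this chain increase the finishing time by at least $d$. Level $2n-1$ therefore requires time greater than $(n-1)d\ge T$. All calls under consideration have level at most $2n-2$.

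**Step 4: hiding the later layers.** Draw the $U_{i,l}$ independently from Haar measure, and expose them only as needed. Answering a call has two parts. We *pull back* the query through the matrices $U_{i,l}^\top$, and then *push forward* the caller's gradient through its matrices $U_{i,l}$.

Let $E_{i,l}\subseteq\mathbb R^q$ be the subspace on which $U_{i,l}$ has been exposed. Conditionally on the past, $U_{i,l}$ restricted to $E_{i,l}^\perp$ is a uniformly random isometry onto $(U_{i,l}E_{i,l})^\perp$. A push forward adds the pushed vector to $E_{i,l}$. A pull back adds either nothing or a uniformly random direction in $E_{i,l}^\perp$. We generate that direction by projecting a fresh standard Gaussian vector $\zeta$, so the new subspace is $E_{i,l}+\operatorname{span}\zeta$.

Including the pull back of the output, at most $q_0=2nN(NT+1)$ Gaussian vectors are used. Draw them in advance, and let $Z$ be their span. For $q\ge q_0$, the first coordinate vector $e_1$ satisfies $\mathbb E\|\Pi_Ze_1\|^2=q_0/q$. For large $q$, the event

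$$\|\Pi_Ze_1\|\le\delta/(2R)\tag{11}$$

thus has probability at least $1/2$. We work on this event.

Suppose that $z_{j,l}\in Z$ for all $j$ and all $l>k$. We claim that

$$\nabla_{z_{i,l}}\Phi(z)\in Z\quad\text{if } l>k+1,\text{ or if } l=k+1\text{ and } i\notin S_{k+1}.\tag{12}$$

The squared norm and the derivative of the cutoff contribute multiples of $z_{i,l}$. The term $\chi\nabla\psi_i$ vanishes if $\|z_i\|\ge2R$. Otherwise, (11) bounds agent $i$'s entries of $y$ by $\delta$ in all layers after the $k$th, so this term vanishes there by the tail property.

For $l>k+1$, the remaining terms are linear combinations of vectors in layers $l\pm1$, which lie in $Z$. For $l=k+1$ and $i\notin S_{k+1}$, they vanish because $M$ is supported on $S\times S'$ and $a$ is supported on $S$. This proves (12).

Now simulate the calls in stages $k=0,\dots,2n-2$. In stage $k$, first push forward the answers postponed from stage $k-1$. Then visit the calls with $\ell^-(c)=k$ in order of starting time. Pull back each query. Push forward its answer immediately if $\ell(c)=k$, and otherwise postpone it. In this order, every call is answered before any query that depends on it is formed.

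Through the end of stage $k$, we have $E_{i,l}\subseteq Z$ for all $l>k$. Pull backs preserve this property because their Gaussian vectors lie in $Z$. For push forwards, (12) shows that the gradient of a call $c$ lies in $Z$ in all layers after $\ell(c)$, and that gradient is pushed forward in stage $\ell(c)$.

After the last stage, pull back the output to obtain $z=U^\top\hat x/\sigma$. Its vectors in layer $2n-1$ lie in $Z$. Either $\|z\|>R$, or (11) bounds their first coordinates by $\delta$. In both cases, (b) gives

$$\|\nabla\tilde f(\hat x)\|^2\ge\frac{\lambda^2\sigma^2}{36}=\frac{\lambda\Delta}{324\,n}\ge c\,\frac{Ld\,\Delta}T=c\,\frac{V\Delta}T.$$

This holds with probability at least $1/2$ over $U$ and the algorithm's random bits. By Fubini's theorem, it holds with probability at least $1/2$ for some fixed $U$. ∎
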